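# Metric Subregularity with Restricted Multiplier Errors for Nonconvex Generalized Equations in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zheng and Ng proved that a closed multifunction $F:X\rightrightarrows Y$ between Banach spaces is metrically subregular if, outside the solution set, its Clarke coderivative stays away from zero on an $\varepsilon$-enlargement of the duality mapping of $Y$. We replace the $\varepsilon$-ball of multiplier errors by a weak\*-compact convex set $K$ with $0\in K\subset\frac12B_{Y^*}$, and we determine all $K$ for which the criterion remains valid for every closed $F$. This happens if and only if the linear span of $K$ has finite codimension and the support function of $K$ does not tend to zero along any sequence equivalent to the unit vector basis of $c_0$. The error bound constant is unchanged. In particular, the errors can always be required to vanish on a prescribed finite dimensional subspace. They can be required to have one sign if $Y$ is a Banach lattice containing no copy of $c_0$, and they can be dropped exactly when $\dim Y<\infty$. Versions for the Fréchet coderivative are obtained under smoothness assumptions.

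**Key words.** metric subregularity, coderivative, duality mapping, variational principle, copies of $c_0$

**AMS subject classifications.** 49J52, 49J53, 90C31, 46B20

## 1. Introduction

Let $X$ and $Y$ be nonzero real Banach spaces, $F:X\rightrightarrows Y$ a closed multifunction, and $b\in Y$. We study the generalized equation
$$b\in F(x),\tag{GE}$$
whose solution set is $S:=F^{-1}(b)$. It is *metrically subregular* at $a\in S$ if, for some $\tau\in(0,+\infty)$,
$$d(x,S)\le\tau\, d(b,F(x))\quad\forall x\text{ near }a.\tag{1.1}$$
This is equivalent to the calmness of $F^{-1}$ at $(b,a)$.

Conditions for (1.1) at points outside $S$ go back to Ioffe [11]. To state the one that concerns us, put
$$J(y):=\{y^*\in\Sigma_{Y^*}\mid\langle y^*,y\rangle=\|y\|\},\qquad J_\varepsilon(y):=\{y^*\in\Sigma_{Y^*}\mid d(y^*,J(y))<\varepsilon\}$$
for $y\ne0$, and
$$P^\varepsilon_{F(x)}(b):=\{y\in F(x)\mid \|y-b\|<d(b,F(x))+\varepsilon\}.$$
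Further notation is explained in section 2.

**Theorem ZN** (Zheng and Ng [20, Theorem 3.2]). *Let $\varepsilon,\kappa,\delta>0$. If*
$$d\big(0,D_c^*F(x,y)(J_\varepsilon(y-b))\big)\ge\kappa\quad\forall x\in B(a,\delta)\setminus S,\ \forall y\in P^\varepsilon_{F(x)}(b)\cap B(b,\delta),\tag{1.2}$$
*then $d(x,S)\le\kappa^{-1}d(b,F(x))$ on $B(a,\delta/(2+\kappa))$.*

Many refinements have followed. Li and Mordukhovich [16] obtained Fréchet coderivative conditions in Asplund spaces, including Hölder versions. Gfrerer [10] and Kruger [13, 14] restricted the test to points where $\|y-b\|/\|x-a\|$ is small, and Kruger arranged the criteria in a hierarchy of primal and dual slopes. Cuong and Kruger [6, 7] sharpened the localization further. Nonlocal primal characterizations are also known (see [13, 19]). To our knowledge, however, all dual criteria for general closed multifunctions into an infinite dimensional space let the multiplier deviate from $J(y-b)$ in every direction. These errors cannot be neglected, because a coderivative may be an unbounded operator.

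Zheng and Ng raised the problem of replacing $\varepsilon$ by zero and did so under compactness of the graph near $(a,b)$ and additional hypotheses [20, Theorem 3.6]. Related results are due to Ledyaev and Zhu [15], who used exact projections for upper semicontinuous compact-valued multifunctions between smooth spaces, and to Ioffe and Outrata [12] in finite dimensions.

We ask which errors must be allowed when $F$ is only assumed to be closed. Call $K\subset Y^*$ a *tolerance set* if it is weak\*-compact and convex and $0\in K\subset\frac12B_{Y^*}$. Let $\sigma_K(v):=\max_{k\in K}\langle k,v\rangle$, and define
$$J_K(y):=\Big\{\frac{j+k}{\|j+k\|}\ \Big|\ j\in J(y),\ k\in K\Big\},$$
$$P^K_{F(x)}(b):=\{y\in F(x)\mid \|y-b\|\le\|v-b\|+\sigma_K(v-y)\ \ \forall v\in F(x)\}.$$
For $K=\{0\}$ these are the duality mapping and the metric projection. The counterpart of (1.2) is
$$d\big(0,D_c^*F(x,y)(J_K(y-b))\big)\ge\kappa\quad\forall x\in B(a,\delta)\setminus S,\ \forall y\in P^K_{F(x)}(b)\cap B(b,\delta).\tag{1.3}$$
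We call $K$ *admissible* if it has the following two properties:

**(A1)** The linear span of $K$ (no closure is taken) has finite codimension in $Y^*$.

**(A2)** No sequence $\{v_n\}\subset Y$ equivalent to the unit vector basis of $c_0$ satisfies $\sigma_K(v_n)\to0$.

Our main result (Theorems 3.1 and 3.2) is that *(1.3) implies metric subregularity for every closed $F$ if and only if $K$ is admissible*, and that the constant $1/\kappa$ is then retained. Theorem ZN follows by taking a ball for $K$. If $Y$ contains no copy of $c_0$, for instance if $Y$ is reflexive or an $L^1$ space, only the algebraic condition (A1) remains. Thus in $L^p$, $1\le p<\infty$, it suffices to test nonnegative errors. Example 3.1 satisfies this one-sided test, although (1.2), Gfrerer's first order condition, and Kruger's local strict outer slope conditions all fail.

Theorem 3.3 treats the Fréchet coderivative, with $\varepsilon$-projections, when the norm of $Y$ is Fréchet smooth. It covers symmetric admissible sets if $X$ is an Asplund space, and all admissible sets if $Y$ is reflexive and the norm of $X$ is Fréchet smooth.

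## 2. Preliminaries

For a Banach space $Z$, we write $B_Z$ for the closed unit ball, $\Sigma_Z$ for the unit sphere, and $B(z,r)$ for an open ball. Products carry the sum norm, $\delta_A$ is the indicator function of $A$, and $d(z,\emptyset)=+\infty$. A norm is *Fréchet smooth* if it is Fréchet differentiable away from the origin. A space with such a norm is an Asplund space, and so are quotients and finite products of Asplund spaces.

Let $A\subset Z$ be closed and $z\in A$. The Clarke tangent cone $T_c(A,z)$ consists of all $v$ such that $d(z'+tv,A)/t\to0$ as $t\downarrow0$ and $z'\to z$ in $A$. Its negative polar is the Clarke normal cone $N_c(A,z)$. The Fréchet subdifferential $\hat\partial f(z)$ consists of all $z^*$ with
$$f(z')\ge f(z)+\langle z^*,z'-z\rangle-o(\|z'-z\|),$$
and $\hat N(A,z):=\hat\partial\delta_A(z)$. With $N$ denoting the limiting normal cone [18], one has $\hat N\subset N\subset N_c$. For $(x,y)\in\operatorname{Gr}(F)$, set
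$$D_c^*F(x,y)(y^*):=\{x^*\in X^*\mid(x^*,-y^*)\in N_c(\operatorname{Gr}(F),(x,y))\}.$$
The coderivatives $D^*F$ and $\hat D^*F$ are defined in the same way from $N$ and $\hat N$.

We use Ekeland's principle in the following form. If $f$ is lower semicontinuous and bounded below on $Z$, $f(u)<+\infty$, and $\lambda>0$, then some $\bar z$ satisfies $f(\bar z)+\lambda\|\bar z-u\|\le f(u)$ and minimizes $f+\lambda\|\cdot-\bar z\|$. We also need the standard sum rules [4, 9, 18].

**Lemma 2.1.** *Let $g:Z\to\mathbb R$ be convex and Lipschitz.*

(i) *If $\bar z$ minimizes $g$ over a closed set $A$, then $0\in\partial g(\bar z)+N_c(A,\bar z)$. If $Z$ is an Asplund space, $N_c$ may be replaced by $N$.*

(ii) *Let $Z$ be an Asplund space, let $f$ be proper and lower semicontinuous, and let $\bar z$ minimize $f+g$. For each $\lambda>0$ there are $z,z'\in B(\bar z,\lambda)$ with $|f(z)-f(\bar z)|<\lambda$ and $0\in\hat\partial f(z)+\partial g(z')+\lambda B_{Z^*}$.*

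A sequence $\{v_n\}\subset Y$ is equivalent to the unit vector basis of $c_0$, or is a *$c_0$-sequence*, if there are $c_1,c_2>0$ such that
$$c_1\max_n|t_n|\le\Big\|\sum_nt_nv_n\Big\|\le c_2\max_n|t_n|\tag{2.1}$$
for all finitely supported real sequences $\{t_n\}$. Then $\sum_n|\langle y^*,v_n\rangle|\le c_2\|y^*\|$ for all $y^*$, so $\{v_n\}$ is weakly null. The following partial converse is due to Bessaga and Pełczyński [1] (see also [8, Chapter V]).

**Lemma 2.2.** *If $\inf_n\|v_n\|>0$ and $\sum_n|\langle y^*,v_n\rangle|<\infty$ for all $y^*\in Y^*$, then some subsequence of $\{v_n\}$ is a $c_0$-sequence.*

Finally, for a tolerance set $K$, the function $\sigma_K$ is sublinear, $0\le\sigma_K\le\frac12\|\cdot\|$, and $\partial\sigma_K(0)=K$.

## 3. Metric subregularity with restricted multiplier errors

We begin with the compactness property behind admissibility. Its proof adapts a classical argument linking $c_0$ to the convergence of bounded monotone sequences in ordered spaces (cf. [17]).

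**Lemma 3.1.** *Let $K$ be a tolerance set satisfying* (A1), *and let $L:=\{v\in Y\mid\langle k,v\rangle=0\ \forall k\in K\}$.*

(i) *$L$ is finite dimensional, $\operatorname{span}K=L^\perp$, and $c(B_{Y^*}\cap L^\perp)\subset K-K$ for some $c>0$.*

(ii) *If $K$ is admissible, then every bounded sequence $\{y_n\}$ with $\sum_n\sigma_K(y_{n+1}-y_n)<\infty$ has a norm convergent subsequence.*

*Proof.* (i) Let $E:=\operatorname{span}K=\bigcup_nn(K-K)$, and let $M$ be a finite dimensional complement of $E$. The set $W:=K-K+(M\cap B_{Y^*})$ is weak\*-compact, convex, symmetric, and absorbing. By Baire's theorem, $cB_{Y^*}\subset W$ for some $c>0$. Since $W\cap E=K-K$,
$$E\cap cB_{Y^*}=(K-K)\cap cB_{Y^*}.$$
This set is weak\*-compact, so $E$ is weak\*-closed by the Krein–Šmulian theorem. Hence $E=L^\perp$, and $L^*\cong Y^*/E$ is finite dimensional.

(ii) Put $v_n:=y_{n+1}-y_n$. For $k\in K$ we have
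$$|\langle k,v_n\rangle|\le2\sigma_K(v_n)-\langle k,v_n\rangle,$$
and the right-hand side has bounded partial sums. By (i), $\sum_n|\langle y^*,v_n\rangle|<\infty$ for all $y^*\in L^\perp$. Let $Q$ be a bounded projection on $Y$ with kernel $L$. Then $\sigma_K\circ Q=\sigma_K$, and $\sum_n|\langle y^*,Qv_n\rangle|<\infty$ for all $y^*\in Y^*$.

Suppose that $\{Qy_n\}$ is not Cauchy. Then there are $m_1<n_1<m_2<n_2<\cdots$ such that the vectors $u_i:=Q(y_{n_i}-y_{m_i})$ are bounded away from zero. They satisfy $\sum_i|\langle y^*,u_i\rangle|<\infty$ for all $y^*$, and
$$\sigma_K(u_i)\le\sum_{n\ge m_i}\sigma_K(v_n)\to0.$$
By Lemma 2.2, this contradicts (A2). Thus $\{Qy_n\}$ converges. Since $\{y_n-Qy_n\}$ is a bounded sequence in $L$, the assertion follows. □

**Proposition 3.1.** *The following statements hold.*

(i) *A symmetric tolerance set is admissible if and only if it contains $c(B_{Y^*}\cap L^\perp)$ for some $c>0$ and some finite dimensional subspace $L\subset Y$. In particular, $\{0\}$ is admissible if and only if $\dim Y<\infty$.*

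(ii) *Every tolerance set satisfying* (A1) *is admissible if and only if $Y$ contains no isomorphic copy of $c_0$.*

(iii) *If $Y$ is a Banach lattice containing no copy of $c_0$ and $0<\theta\le\frac12$, then $\{k\in\theta B_{Y^*}\mid k\ge0\}$ and its negative are admissible.*

*Proof.* (i) Necessity follows from Lemma 3.1(i), since $K-K=2K$. Conversely, the inclusion gives (A1) and $\sigma_K\ge c\,d(\cdot,L)$. A bounded sequence with $d(v_n,L)\to0$ has a convergent subsequence, so it is not a $c_0$-sequence.

(ii) If $Y$ contains no copy of $c_0$, then (A2) is automatic. Otherwise, take a $c_0$-sequence $\{v_n\}$ and let
$$K:=\{k\in\tfrac12B_{Y^*}\mid\langle k,v_n\rangle\le0\ \forall n\}.$$
Then $\sigma_K(v_n)=0$, so (A2) fails. Given $y^*\in Y^*$, (2.1) and the Hahn–Banach theorem provide $z^*\in Y^*$ with $\langle z^*,v_n\rangle=-|\langle y^*,v_n\rangle|$ for all $n$. Both $z^*$ and $z^*+y^*$ are multiples of elements of $K$. Hence $\operatorname{span}K=Y^*$.

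(iii) This follows from (ii), because the positive functionals span $Y^*$. □

The next lemma uses the iteration of Borwein and Preiss [3]. Variational principles with nonsymmetric distances can be found in [2, 5]. Here Lemma 3.1 takes the place of completeness.

**Lemma 3.2.** *Let $K$ be admissible and $\eta>0$. Let $f:X\times Y\to[0,+\infty]$ be proper and lower semicontinuous, with $f(x,y)\ge\|y-b\|$. Let $\rho_n:X\times Y\to[0,+\infty)$, $n\ge1$, be continuous functions such that*
$$\|x\|+\sigma_K(y)-2^{-n}\le\rho_n(x,y)\le\|x\|+\sigma_K(y).\tag{3.1}$$
*Then there are a bounded sequence $\{z_n\}$ and a point $\bar z$ in $X\times Y$ such that $f(\bar z)\le\inf f+\eta$ and $\bar z$ minimizes*
$$f_\infty:=f+\eta\sum_{n\ge1}2^{-n}\rho_n(\cdot-z_n).$$

*Proof.* Let $f_1:=f$, and take $z_1$ with $f_1(z_1)\le\inf f_1+\eta/4$. Given $f_n$ and $z_n$, put $f_{n+1}:=f_n+\eta2^{-n}\rho_n(\cdot-z_n)$. Since $f_{n+1}(z_n)=f_n(z_n)$, we can choose $z_{n+1}$ with
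$$f_{n+1}(z_{n+1})\le\min\{f_n(z_n),\ \inf f_{n+1}+\eta4^{-n-1}\}.$$
Then
$$\eta2^{-n}\rho_n(z_{n+1}-z_n)\le f_n(z_n)-\inf f_n\le\eta4^{-n}.$$
Writing $z_n=(x_n,y_n)$, we obtain from (3.1) that
$$\|x_{n+1}-x_n\|+\sigma_K(y_{n+1}-y_n)\le2^{1-n}.$$
Moreover, $\|y_n-b\|\le f(z_n)\le f(z_1)$. By Lemma 3.1(ii), a subsequence of $\{z_n\}$ converges to some $\bar z$.

For $m\ge n$ we have $f_n(z_m)\le f_m(z_m)\le f_n(z_n)$. Lower semicontinuity therefore gives
$$f_n(\bar z)\le\inf f_n+\eta4^{-n}\le\inf f_\infty+\eta4^{-n}.$$
Taking $n=1$ proves the first assertion, and letting $n\to\infty$ proves the second. □

Fix $a\in S$ and $\kappa,r>0$. For $x_0\in X$ and $\varepsilon>0$, define
$$\Omega(x_0,\varepsilon):=\big\{(x,y)\ \big|\ x\in B(x_0,\varepsilon),\ y\in P^\varepsilon_{F(x)}(b),\ \|y-b\|<\kappa\min\{r,d(x,S)\}\big\}.$$
Every $(x,y)$ in this set satisfies $x\notin S$ and hence $y\ne b$. Restrictions of this kind are taken from [7, 10, 13, 15]. The use of a lower semicontinuous envelope in the next proof follows Ngai, Tron, and Théra [19].

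**Lemma 3.3.** *Suppose that $d(b,F(u))<\kappa\, d(u,S)$ for some $u\in B(a,r)$. Then there are $x_0\in B(a,2r)\setminus S$ and $\mu\in(0,\kappa)$ with the following property. Put*
$$m:=\inf\{\|y-b\|+\mu\|x-x_0\|\mid(x,y)\in\operatorname{Gr}(F)\}.$$
*For each $\varepsilon>0$ there is $\gamma>0$ such that*
$$(x,y)\in\operatorname{Gr}(F),\quad\|y-b\|+\mu\|x-x_0\|\le m+\gamma\quad\Longrightarrow\quad(x,y)\in\Omega(x_0,\varepsilon).\tag{3.2}$$

*Proof.* Choose $0<\lambda<\mu<\kappa$ with $d(b,F(u))<\lambda d(u,S)$. Let $\varphi$ be the lower semicontinuous envelope of $d(b,F(\cdot))$. Ekeland's principle gives a minimizer $x_0$ of $\varphi+\lambda\|\cdot-x_0\|$ with $\varphi(x_0)+\lambda\|x_0-u\|\le\varphi(u)$. Since $d(u,S)<r$,
$$0\le\varphi(x_0)<\lambda\big(d(u,S)-\|x_0-u\|\big)\le\lambda\min\{r,d(x_0,S)\}.\tag{3.3}$$
Hence $x_0\in B(a,2r)\setminus S$.

The definition of $\varphi$ gives $m\le\varphi(x_0)$. So any $(x,y)$ satisfying the premise of (3.2) obeys
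$$\|y-b\|+\mu\|x-x_0\|\le\varphi(x_0)+\gamma\le d(b,F(x))+\lambda\|x-x_0\|+\gamma.$$
It follows that
$$\|x-x_0\|\le\frac{\gamma}{\mu-\lambda},\qquad\|y-b\|\le\min\{d(b,F(x)),\varphi(x_0)\}+\gamma.$$
By (3.3) and the continuity of $d(\cdot,S)$, this proves (3.2) for small $\gamma$. □

We can now prove the sufficient condition. The tolerance set is allowed to change from one neighborhood to another.

**Theorem 3.1.** *Let $\kappa,r>0$. Suppose that for each $x_0\in B(a,2r)\setminus S$ there are $\varepsilon>0$ and an admissible set $K$ such that*
$$d\big(0,D_c^*F(x,y)(J_K(y-b))\big)\ge\kappa\tag{3.4}$$
*for all $(x,y)\in\Omega(x_0,\varepsilon)$ with $y\in P^K_{F(x)}(b)$. Then*
$$d(x,S)\le\frac1\kappa\,d(b,F(x))\quad\forall x\in B(a,r).\tag{3.5}$$
*If $X$ and $Y$ are Asplund spaces, $D_c^*F$ may be replaced by $D^*F$.*

*Proof.* Suppose that (3.5) fails. Take $x_0,\mu,m$ from Lemma 3.3, then $\varepsilon$ and $K$ from the hypothesis, and then $\gamma$ satisfying (3.2). Choose $\eta$ with
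$$0<\eta<\min\{1,\gamma/2\}\quad\text{and}\quad\mu+\eta<\kappa(1-\eta).\tag{3.6}$$
Apply Lemma 3.2 with $\rho_n(x,y):=\|x\|+\sigma_K(y)$ and
$$f(x,y):=\|y-b\|+\mu\|x-x_0\|+\delta_{\operatorname{Gr}(F)}(x,y).$$
By (3.2), the resulting point $(\bar x,\bar y)$ lies in $\Omega(x_0,\varepsilon)$. Since it minimizes $f_\infty$, subadditivity of the norm and of $\sigma_K$ gives
$$\|\bar y-b\|\le\|y-b\|+(\mu+\eta)\|x-\bar x\|+\eta\,\sigma_K(y-\bar y)\quad\forall(x,y)\in\operatorname{Gr}(F).\tag{3.7}$$
Taking $x=\bar x$ shows that $\bar y\in P^K_{F(\bar x)}(b)$.

The right-hand side of (3.7) is convex and Lipschitz, and $\bar y\ne b$. By Lemma 2.1(i), there are $x^*\in X^*$, $j\in J(\bar y-b)$, and $k\in K$ such that
$$\|x^*\|\le\mu+\eta,\qquad(x^*,-j-\eta k)\in N_c(\operatorname{Gr}(F),(\bar x,\bar y)).$$
Here $\eta k\in K$ and $\|j+\eta k\|\ge1-\eta$. Dividing by $\|j+\eta k\|$, we obtain
$$d\big(0,D_c^*F(\bar x,\bar y)(J_K(\bar y-b))\big)\le\frac{\mu+\eta}{1-\eta}<\kappa,$$
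contrary to (3.4). In Asplund spaces the same argument applies with $N$ in place of $N_c$. □

**Corollary 3.1.** *If $K$ is admissible and* (1.3) *holds, then* (3.5) *holds with $r=\min\{\delta/2,\delta/\kappa\}$. For any fixed $\varepsilon>0$, it suffices to require* (1.3) *for those $y$ that also lie in $P^\varepsilon_{F(x)}(b)$.*

*Proof.* Given $x_0\in B(a,2r)\setminus S$, choose $\varepsilon'\in(0,\varepsilon]$ with $B(x_0,\varepsilon')\subset B(a,\delta)$. Then $\Omega(x_0,\varepsilon')\subset(B(a,\delta)\setminus S)\times B(b,\delta)$, and Theorem 3.1 applies. □

*Remark.* For $j\in\Sigma_{Y^*}$ and $\|k\|<1$, one has $\big\|\frac{j+k}{\|j+k\|}-j\big\|\le2\|k\|$. Thus $J_K\subset J_\varepsilon$ for $K=\min\{\frac12,\frac\varepsilon3\}B_{Y^*}$, and Corollary 3.1 contains Theorem ZN. By Proposition 3.1(i), this ball may be intersected with the annihilator of any finite dimensional subspace of $Y$.

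The next example shows that a one-sided test can succeed where every symmetric admissible test of the form (1.3) fails.

**Example 3.1.** Let $X=\mathbb R^2$, let $Y=\ell_2$ with unit vectors $e_n$, and let $a=0$ and $b=0$. Let $\{r_n\}$ list every positive rational infinitely often. Put
$$\alpha_n(t):=\tfrac\pi4-\tfrac12\arctan\big(n(t-r_n)\big)\in(0,\tfrac\pi2),$$
$$u_n:=\cos\alpha_n\,e_{2n-1}-\sin\alpha_n\,e_{2n},\qquad\tilde u_n:=\sin\alpha_n\,e_{2n-1}+\cos\alpha_n\,e_{2n},$$
and
$$F(s,t):=\{t\,u_n(t)\mid n\ge1\}.$$
Different branches take values in orthogonal planes. Hence $F$ is closed, and near any of its points with $t\ne0$ the graph coincides with a single $C^1$ branch. Also $S=\mathbb R\times\{0\}$, and every point of $F(s,t)$ is nearest to $0$.

At $y=tu_n(t)$ with $t\neq0$, we have $J(y)=\{\operatorname{sgn}(t)u_n(t)\}$. All three coderivatives map $y^*$ to $(0,\langle y^*,v_n(t)\rangle)$, where
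$$v_n(t):=u_n(t)+t|\alpha_n'(t)|\,\tilde u_n(t).$$

Let $K_+:=\{k\in\frac12B_{\ell_2}\mid k\ge0\}$, which is admissible. For $k\in K_+$, since $\tilde u_n\ge0$,
$$\operatorname{sgn}(t)\big\langle\operatorname{sgn}(t)u_n+k,\ v_n\big\rangle=1+\operatorname{sgn}(t)\langle k,u_n\rangle+|t\alpha_n'|\langle k,\tilde u_n\rangle\ge\tfrac12.$$
So (1.3) holds for $K_+$ with $\kappa=\frac13$ and every $\delta$.

Now let $K$ be symmetric and admissible. Take $L$ as in Proposition 3.1(i), and let $\Pi$ be the orthogonal projection onto $L^\perp$. Fix a rational $t>0$, and let $n\to\infty$ through the indices with $r_n=t$. Then $|\alpha_n'(t)|=n/2$ and $\|\Pi\tilde u_n(t)\|\to1$, so $\|\Pi v_n(t)\|\to\infty$. The vectors
$$k_n:=-\Pi v_n(t)/\|\Pi v_n(t)\|^2$$
tend to zero, eventually lie in $K$, and satisfy $\langle u_n(t)+k_n,v_n(t)\rangle=0$. Hence (1.3) fails for all $\kappa,\delta$, and (1.2) fails for all $\varepsilon,\kappa,\delta$. The same is true with $\hat D^*F$ in place of $D_c^*F$.

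The failure occurs for every $s$, and therefore along points $x\to a$ with $\|y-b\|/\|x-a\|\to0$. Consequently, the first order limit set condition of [10] fails. The strict outer slopes and their modified versions in [14, (13), (14), (16), (17)], computed for $\|y-b\|+\delta_{\operatorname{Gr}(F)}$, also vanish.

We turn to the converse. For a tolerance set $K$ and $y\ne0$, put
$$\Lambda(y,v):=\sigma_K(v)+\Big[\max_{j\in J(y)}\langle j,v\rangle\Big]_+,$$
where $[t]_+:=\max\{t,0\}$. The inner maximum equals $\inf_{t>0}(\|y+tv\|-\|y\|)/t$, so $\Lambda$ is upper semicontinuous. The *cost* of a $C^1$ curve $w$ in $Y\setminus\{0\}$ is
$$\int\Lambda(w,w')\,dt=\int\sigma_K(w')\,dt+\int\Big[\frac d{dt}\|w\|\Big]_+dt.$$

**Lemma 3.4.** *If a tolerance set $K$ is not admissible, there is a $C^1$ curve $w:[0,\infty)\to Y$ of finite cost that is bounded, is bounded away from zero, and has no norm cluster point as $t\to\infty$.*

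*Proof.* We construct $C^1$ arcs $w_n:[0,1]\to Y$ with $w_n(1)=w_{n+1}(0)$ and summable costs. Reparametrizing each arc by $t\mapsto3t^2-2t^3$ preserves its cost and makes the concatenation $C^1$.

*Case 1:* (A1) *fails.* Then $\dim Y=\infty$. Consider the seminorm $q(v):=\max_{k\in K}|\langle k,v\rangle|$, which majorizes $\sigma_K$. Let $j_1,\dots,j_n\in Y^*$ and $Z:=\bigcap_i\ker j_i$. We claim that $\inf_{\Sigma_Z}q=0$.

Otherwise $\|\cdot\|\le Cq$ on $Z$ for some $C$. Given $y^*\in Y^*$, extend $y^*|_Z$ to a linear functional $z^*$ with $|z^*|\le C\|y^*\|q$. Since $q$ is majorized by the support function of the weak\*-compact convex set $K-K$, we get $z^*\in C\|y^*\|(K-K)$. Also $y^*-z^*\in\operatorname{span}\{j_1,\dots,j_n\}$. This gives (A1), a contradiction.

By the claim, we can choose inductively $e_n\in\Sigma_Y$ and $j_n\in J(e_n)$ with
$$q(e_n)\le2^{-n},\qquad\langle j_i,e_n\rangle=0\quad(i<n).$$
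Put $\ell_n(t):=(1-t)e_n+te_{n+1}$ and $\nu_n(t):=\|\ell_n(t)\|$. The function $\nu_n$ is $2$-Lipschitz, equals $1$ at both endpoints, and satisfies
$$1\ge\nu_n(t)\ge\max\{1-t,2t-1\}\ge\tfrac13.$$
Approximating $\nu_n'$ in $L^1$ by a continuous function with zero integral, we find a $C^1$ function $\beta_n$ with
$$\beta_n(0)=\beta_n(1)=1,\qquad\int_0^1|\beta_n'-\nu_n'|\,dt\le2^{-n}/12.$$
Then $|\beta_n-\nu_n|\le2^{-n}/12$, $\frac14\le\beta_n\le2$, and $\int_0^1|\beta_n'|\,dt\le3$.

The arc $w_n:=\ell_n/\beta_n$ joins $e_n$ to $e_{n+1}$, and $\frac16\le\|w_n\|\le4$. Moreover,
$$q(w_n')\le(8+16|\beta_n'|)2^{-n},\qquad\frac d{dt}\|w_n\|=\frac{\nu_n'-\beta_n'}{\beta_n}+\frac{\beta_n'(\beta_n-\nu_n)}{\beta_n^2}\quad\text{a.e.}$$
Hence the cost of $w_n$ is $O(2^{-n})$.

Suppose that $w_{n_i}(t_i)\to y$ with $n_i\to\infty$. Then $\langle j_n,y\rangle=0$ for every $n$. So $\langle j_{n_i},w_{n_i}(t_i)\rangle$ and $\langle j_{n_i+1},w_{n_i}(t_i)\rangle$ both tend to zero. But the larger of these numbers is at least
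$$\max\{1-t_i,2t_i-1\}/\beta_{n_i}(t_i)\ge\tfrac16.$$
Thus there is no cluster point.

*Case 2:* (A2) *fails.* Let $\{v_n\}$ satisfy (2.1) and $\sigma_K(v_n)\to0$. Since it is weakly null, we can choose inductively a subsequence $\{u_n\}$ and functionals $j_n\in J(s_n)$, where $s_n:=u_1+\dots+u_n$, such that
$$\sigma_K(u_{n+1})\le2^{-n},\qquad|\langle j_n,u_{n+1}\rangle|\le2^{-n}.$$
Put $w_n(t):=s_n+tu_{n+1}$. By (2.1), $c_1\le\|w_n\|\le c_2$, and points on arcs whose indices differ by at least two are at least $c_1$ apart. So there is no cluster point.

The convex function $t\mapsto\|w_n(t)\|$ has derivative at least $\langle j_n,u_{n+1}\rangle\ge-2^{-n}$ almost everywhere. The cost of $w_n$ is therefore at most $\|s_{n+1}\|-\|s_n\|+2^{1-n}$, and these bounds have bounded partial sums. □

**Theorem 3.2.** *Let $K$ be a tolerance set that is not admissible, and let $\kappa>0$. There is a closed multifunction $F:X\rightrightarrows Y$, with at most one point in each value and with $F^{-1}(0)=\{0\}$, such that*
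$$d\big(0,D_c^*F(x,y)(J_K(y))\big)\ge\kappa\quad\forall(x,y)\in\operatorname{Gr}(F),\ x\ne0,\tag{3.8}$$
*but the equation $0\in F(x)$ is not metrically subregular at $0$.*

*Proof.* Take $w$ from Lemma 3.4, multiplied by a positive constant so that $\|w\|\ge1$. The function $g:=\Lambda(w,w')$ is nonnegative, upper semicontinuous, and integrable. On each compact interval it is a decreasing limit of continuous functions, so it has continuous majorants there with arbitrarily small excess integral. Joining such majorants by a partition of unity and adding $e^{-t}$, we obtain a continuous function $h>0$ with
$$h\ge g,\qquad H:=\int_0^\infty h\,dt<\infty.$$

The function $\xi(t):=\int_0^th$ is a $C^1$ diffeomorphism of $[0,\infty)$ onto $[0,H)$. Define a $C^1$ map $\psi_0:[0,H)\to Y$ by $\psi_0(\xi(t)):=e^{-4\xi(t)}w(t)$. Then
$$\psi_0'(\xi(t))=e^{-4\xi(t)}\Big(\frac{w'(t)}{h(t)}-4w(t)\Big).$$
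For $j\in J(w(t))=J(\psi_0(\xi(t)))$ and $k\in K$, we have $\langle j+k,w'(t)\rangle\le h(t)$ and $\langle j+k,w(t)\rangle\ge\frac12$. Hence
$$\langle j+k,\psi_0'(\xi(t))\rangle\le-e^{-4H}.$$
Put $\psi(s):=C\psi_0(Hs)$ for $s\in[0,1)$. Since $\|j+k\|\le\frac32$, a sufficiently large $C>0$ gives
$$\langle y^*,\psi'(s)\rangle\le-\kappa\quad\forall s\in[0,1),\ \forall y^*\in J_K(\psi(s)).\tag{3.9}$$
The map $\psi$ is bounded, never vanishes, and has no cluster point as $s\to1$.

Fix $\hat x\in\Sigma_X$, and define $F$ by $\operatorname{Gr}(F):=\{(0,0)\}\cup\bigcup_{n\ge1}G_n$, where
$$G_n:=\big\{\big((2^{-n}+4^{-n}s)\hat x,\ 4^{-n}\psi(s)\big)\ \big|\ 0\le s<1\big\}.$$
Each $G_n$ is closed because $\psi$ has no cluster point at $1$. The intervals $[2^{-n},2^{-n}+4^{-n}]$ are pairwise disjoint, and the sets $G_n$ shrink to $(0,0)$. Thus $F$ is closed and at most single-valued, and $F^{-1}(0)=\{0\}$. Metric subregularity fails because
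$$d(0,F(2^{-n}\hat x))=4^{-n}\|\psi(0)\|=o(2^{-n}).$$

Finally, let $(x,y)\in G_n$ have parameter $s$. Nearby points of the graph lie in $G_n$ and have parameters near $s$. Since $\psi$ is $C^1$ and $s<1$, it follows that $(\hat x,\psi'(s))\in T_c(\operatorname{Gr}(F),(x,y))$; this includes the case $s=0$. For $y^*\in J_K(y)$ and $x^*\in D_c^*F(x,y)(y^*)$, (3.9) now yields
$$\langle x^*,\hat x\rangle\le\langle y^*,\psi'(s)\rangle\le-\kappa.$$
This proves (3.8). □

Corollary 3.1, Theorem 3.2, and Proposition 3.1 give the characterization announced in the introduction.

**Corollary 3.2.** *For a tolerance set $K\subset Y^*$, the following statements are equivalent:*

(i) *$K$ is admissible.*

(ii) *For every closed $F:X\rightrightarrows Y$, every $(a,b)\in\operatorname{Gr}(F)$, and all $\kappa,\delta>0$, condition* (1.3) *implies* (3.5) *with $r=\min\{\delta/2,\delta/\kappa\}$.*

(iii) *For all such data,* (1.3) *implies that* (GE) *is metrically subregular at $a$.*

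*If $Y$ contains no copy of $c_0$, these statements hold exactly when $\operatorname{span}K$ has finite codimension. For $K=\{0\}$, they hold exactly when $\dim Y<\infty$.*

*Remark.* Condition (A2) matters in familiar spaces. In $Y=c_0$ or $Y=C[0,1]$, the set $K=\{k\in\frac12B_{Y^*}\mid k\ge0\}$ spans $Y^*$. However, disjointly supported nonpositive unit vectors form a $c_0$-sequence on which $\sigma_K$ vanishes. The one-sided test is therefore valid in $L^p$, $1\le p<\infty$, and invalid in these two spaces.

We finish with the Fréchet coderivative. When $K$ is a ball, case (a) below is essentially known: see [20, Theorem 3.4] for a Hilbert space $Y$ and [13, 14] for a Fréchet smooth space $Y$.

**Theorem 3.3.** *Let the norm of $Y$ be Fréchet smooth, and let $\kappa,r>0$. Suppose that for each $x_0\in B(a,2r)\setminus S$ there are $\varepsilon>0$ and an admissible set $K$ such that*
$$d\big(0,\hat D^*F(x,y)(J_K(y-b))\big)\ge\kappa\quad\forall(x,y)\in\Omega(x_0,\varepsilon).$$
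*Then* (3.5) *holds in each of the following cases:*

(a) *$X$ is an Asplund space and the sets $K$ are symmetric.*

(b) *The norm of $X$ is Fréchet smooth and $Y$ is reflexive.*

*Proof.* Suppose that (3.5) fails, and choose $x_0,\mu,m,\varepsilon,K,\gamma,\eta$ as in the proof of Theorem 3.1. Normalization and (3.6) give a contradiction once we find $(x,y)\in\Omega(x_0,\varepsilon)$, $j\in J(y-b)$, $k\in K$, and $x^*\in X^*$ with
$$\|x^*\|\le\mu+\eta,\qquad(x^*,-j-\eta k)\in\hat N(\operatorname{Gr}(F),(x,y)).\tag{3.10}$$

*Case* (a). Take $c$ and $L$ from Proposition 3.1(i), and let $\pi:Y\to Y/L$ be the quotient map. On the Asplund space $X\times(Y/L)$, define
$$\phi(x,\omega):=\inf\{\|y-b\|\mid y\in F(x),\ \pi y=\omega\}.$$
Since $\dim L<\infty$, a bounded sequence in $Y$ whose image under $\pi$ converges has a convergent subsequence. As $F$ is closed, $\phi$ is therefore lower semicontinuous, and the infimum is attained whenever it is finite.

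The function $\phi(x,\omega)+\mu\|x-x_0\|$ has infimum $m$. Choose $\lambda>0$ with $2\lambda\le\eta\min\{1,c\}$ and $(1+\mu)\lambda\le\gamma/2$. Apply Ekeland's principle with constant $\lambda$ to this function, starting from a point where its value is below $m+\gamma/2$. Lemma 2.1(ii) then gives $(x,\omega)$ and $(x^*,\omega^*)\in\hat\partial\phi(x,\omega)$ such that
$$\phi(x,\omega)+\mu\|x-x_0\|\le m+\gamma,\qquad\|x^*\|\le\mu+2\lambda,\qquad\|\omega^*\|\le2\lambda.$$
Let $y$ attain the infimum defining $\phi(x,\omega)$. By (3.2), $(x,y)\in\Omega(x_0,\varepsilon)$. For $(x',y')\in\operatorname{Gr}(F)$,
$$\begin{aligned}\|y'-b\|-\|y-b\|&\ge\phi(x',\pi y')-\phi(x,\pi y)\\&\ge\langle x^*,x'-x\rangle+\langle\pi^*\omega^*,y'-y\rangle-o(\|x'-x\|+\|y'-y\|).\end{aligned}$$
Let $j$ be the Fréchet derivative of the norm at $y-b$. Then (3.10) holds with
$$k:=-\pi^*\omega^*/\eta\in c(B_{Y^*}\cap L^\perp)\subset K.$$

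*Case* (b). For $\tau>0$, put
$$q_\tau(x):=\sqrt{\tau^2+\|x\|^2}-\tau,\qquad p_\tau(y):=\min_{v\in Y}\Big\{\sigma_K(v)+\frac{\|y-v\|^2}{2\tau}\Big\}.$$
The minimum is attained by reflexivity, and
$$0\le q_\tau\le\|\cdot\|\le q_\tau+\tau,\qquad0\le p_\tau\le\sigma_K\le p_\tau+\tau.$$
The function $q_\tau$ is Fréchet differentiable, with derivatives in $B_{X^*}$. The function $p_\tau$ is convex and satisfies
$$p_\tau(y+u)\le p_\tau(y)+\sigma_K(u),$$
so it is Lipschitz and its subgradients lie in $K$. If $v$ attains the minimum for $y$, then the Fréchet differentiable function $\sigma_K(v)+\|\cdot-v\|^2/(2\tau)$ majorizes $p_\tau$ and agrees with it at $y$. Hence $p_\tau$ is Fréchet differentiable.

Apply Lemma 3.2 with $\rho_n(x,y):=q_{2^{-n-1}}(x)+p_{2^{-n-1}}(y)$ and
$$f(x,y):=\|y-b\|+\sqrt{\eta^2+\mu^2\|x-x_0\|^2}+\delta_{\operatorname{Gr}(F)}(x,y).$$
The resulting point $(x,y)$ satisfies
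$$\|y-b\|+\mu\|x-x_0\|\le f(x,y)\le m+2\eta\le m+\gamma,$$
so it lies in $\Omega(x_0,\varepsilon)$. The $\rho_n$ are Fréchet differentiable and uniformly Lipschitz. Therefore $\sum_n2^{-n}\rho_n(\cdot-z_n)$ is Fréchet differentiable, with derivatives in $B_{X^*}\times K$.

Thus $(x,y)$ minimizes over $\operatorname{Gr}(F)$ a function that is Fréchet differentiable at $(x,y)$. Its derivative has the form $(-x^*,j+\eta k)$ with $\|x^*\|\le\mu+\eta$, $j\in J(y-b)$, and $k\in K$. This gives (3.10). □

*Remark.* Condition (3.8) holds at every graph point outside the solution set, and $\hat D^*F\subset D^*F\subset D_c^*F$. Hence Theorem 3.2 shows that admissibility is also necessary for the limiting and Fréchet criteria. We have not determined whether symmetry of $K$ can be dropped in Theorem 3.3(a).

## References

[1] C. Bessaga and A. Pełczyński, *On bases and unconditional convergence of series in Banach spaces*, Studia Math., 17 (1958), pp. 151–164.

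[2] N. Boonyam, P. Chaipunya, and P. Kumam, *Variational principles using a non-symmetric non-triangular distance*, arXiv:2504.20575.

[3] J. M. Borwein and D. Preiss, *A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions*, Trans. Amer. Math. Soc., 303 (1987), pp. 517–527.

[4] F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.

[5] S. Cobzaş, *The strong Ekeland variational principle in quasi-pseudometric spaces*, arXiv:2402.06657.

[6] N. D. Cuong and A. Y. Kruger, *Uniform regularity of set-valued mappings and stability of implicit multifunctions*, J. Nonsmooth Anal. Optim., 2 (2021); arXiv:2001.07609.

[7] N. D. Cuong and A. Y. Kruger, *Error bounds revisited*, Optimization, 71 (2022), pp. 1021–1053.

[8] J. Diestel, *Sequences and Series in Banach Spaces*, Springer, New York, 1984.

[9] M. Fabian, *Subdifferentiability and trustworthiness in the light of a new variational principle of Borwein and Preiss*, Acta Univ. Carolin. Math. Phys., 30 (1989), pp. 51–56.

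[10] H. Gfrerer, *First order and second order characterizations of metric subregularity and calmness of constraint set mappings*, SIAM J. Optim., 21 (2011), pp. 1439–1474.

[11] A. D. Ioffe, *Regular points of Lipschitz functions*, Trans. Amer. Math. Soc., 251 (1979), pp. 61–69.

[12] A. D. Ioffe and J. V. Outrata, *On metric and calmness qualification conditions in subdifferential calculus*, Set-Valued Anal., 16 (2008), pp. 199–227.

[13] A. Y. Kruger, *Error bounds and metric subregularity*, Optimization, 64 (2015), pp. 49–79.

[14] A. Y. Kruger, *Error bounds and Hölder metric subregularity*, Set-Valued Var. Anal., 23 (2015), pp. 705–736; arXiv:1411.6414.

[15] Y. S. Ledyaev and Q. J. Zhu, *Implicit multifunction theorems*, Set-Valued Anal., 7 (1999), pp. 209–238.

[16] G. Li and B. S. Mordukhovich, *Hölder metric subregularity with applications to proximal point method*, SIAM J. Optim., 22 (2012), pp. 1655–1684.

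[17] C. W. McArthur, *Convergence of monotone nets in ordered topological vector spaces*, Studia Math., 34 (1970), pp. 1–16.

[18] B. S. Mordukhovich, *Variational Analysis and Generalized Differentiation I*, Springer, Berlin, 2006.

[19] H. V. Ngai, N. H. Tron, and M. Théra, *Metric regularity of the sum of multifunctions and applications*, J. Optim. Theory Appl., 160 (2014), pp. 355–390.

[20] X. Y. Zheng and K. F. Ng, *Metric subregularity and calmness for nonconvex generalized equations in Banach spaces*, SIAM J. Optim., 20 (2010), pp. 2119–2136.
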